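\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Stable Noncrossing Matchings with Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place $n$ men on a line and $n$ women on a parallel line. Each person may have several partners and ranks the possible sets of partners in strict order. A \textit{weakly stable noncrossing matching} (WSNM) is an individually rational set of noncrossing edges such that no group can gain by forming new edges that cross neither each other nor any existing edge. Ruangwises and Itoh showed that a WSNM exists when everybody takes at most one partner. We prove that a WSNM exists whenever the preferences on one side are substitutable, even if those on the other side are arbitrary. Without the geometry, this fails already for two men and two women. More generally, fix a graph of permitted pairs and a set of people with unrestricted preferences, all others being substitutable. Then a WSNM is guaranteed if and only if every edge between two unrestricted people is the top or bottom edge of one of its endpoints. Under this condition, we find a WSNM with $O(n^3)$ preference queries. When both sides are unrestricted, deciding whether a WSNM exists is NP-hard.
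\end{abstract}

\section{Introduction}
In many applications of stable matching, a participant has several partners and cares about them as a set. The standard existence theorems for such markets assume \textit{substitutability}: a partner who is chosen from some set of candidates is still chosen when other candidates disappear. This excludes a school that needs a minimum enrollment, or a firm that needs two workers together. A single participant with such a \textit{complementarity} can leave a market with no stable matching.

Ruangwises and Itoh \cite{ri} introduced a geometric version of the stable marriage problem. Men and women lie on two parallel lines, the edges of a matching may not cross, and a pair can block only if its edge crosses no edge of the matching. They called a solution a \textit{weakly stable noncrossing matching} (WSNM) and proved that one always exists. Thus the existence theorem for one-to-one markets survives the geometric constraint.

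In this paper, we show that the geometry also gives existence where the classical theory does not. We let people on both sides have several partners, and we let a group of any size block with new edges that cross neither each other nor the existing edges. It then suffices that the preferences on \textit{one} side are substitutable.

Several partners and complementarities are natural in this setting. In the example of \cite{ri}, where cities on the two banks of a river are joined by bridges, a city may want two bridges or none. Similarly, schools along a road may need catchment areas that follow the order of the schools, while each school has its own requirements on the size and composition of its intake. We continue to call the two sides men and women.

\subsection{Related Work}
Gale and Shapley \cite{gs} proved that stable matchings exist in the marriage and college admissions problems. Kelso and Crawford \cite{kc}, Roth \cite{roth} and Blair \cite{blair} developed the theory for substitutable preferences. In general, substitutability cannot be dropped \cite{hkojima,hkominers}. With lower quotas, for example, a stable matching may not exist, and deciding existence is NP-complete \cite{biro}. In many-to-many markets, matchings that resist all setwise deviations can fail to exist even without complementarities \cite{sotomayor}.

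There are several ways to recover existence in the presence of complementarities. Che, Kim and Kojima \cite{ckk} considered a continuum of workers. Azevedo and Hatfield \cite{ah} proved existence for a continuum of agents when one side is substitutable. We use the same hypothesis on preferences in a finite geometric market. Nguyen and Vohra \cite{nv} allowed small changes of capacities. Other results restrict the pattern of complementarities or the alignment of preferences \cite{ry,huang,iwase}. Arbitrary preferences can be handled when cooperation is confined to a fixed acyclic structure, as shown by Demange \cite{demange} and by Bando and Hirai \cite{bh}. In our setting every noncrossing matching is a forest, but the graph of permitted pairs may be complete bipartite.

For stable noncrossing matchings, the algorithm of Ruangwises and Itoh \cite{ri} finds a one-to-one WSNM in $O(n^2)$ time by repeatedly letting the topmost unstable man propose. Hamada, Miyazaki and Okamoto \cite{hmo} found a largest one-to-one WSNM in $O(n^4)$ time by dynamic programming, and also treated ties and a stronger notion of stability. We know of no earlier result on this model in which a person may have more than one partner.

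\subsection{Our Contribution}
We prove that, for strict preferences over sets of partners, a WSNM exists whenever one side is substitutable. In particular, it exists in every many-to-one instance, whatever the preferences of the side that takes several partners (Corollary~\ref{cor:side}).

This follows from an exact characterization. Fix the graph of permitted pairs and a set $\Gamma$ of people whose preferences are unrestricted, and require everybody else to be substitutable. A WSNM exists for all such preferences if and only if every edge within $\Gamma$ is the top or bottom edge of one of its endpoints (Theorem~\ref{thm:iff}). Under this condition, our algorithm finds a WSNM with $O(n^3)$ preference queries (Theorem~\ref{thm:main}). With no restriction on either side, deciding existence is NP-hard (Theorem~\ref{thm:hard}).

The algorithm is different from the proposal process of \cite{ri}. It combines two familiar devices, backward induction on trees (as in \cite{demange}) and a table like the one used for longest common subsequences. The main new step is a rule for choosing between two competing solutions that keeps the entries of the table consistent with one another.

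\section{Preliminaries}
The men $m_1,\dots,m_n$ and the women $w_1,\dots,w_n$ lie on two vertical lines and are numbered from top to bottom. We are given a set $E$ of permitted man-woman pairs, called \textit{edges}. Sides of unequal size can be padded with people who have no edges. The edges $(m_i,w_j)$ and $(m_k,w_l)$ \textit{cross} if $(i-k)(j-l)<0$, so edges with a common endpoint never cross. A \textit{matching} is any subset of $E$, and it is \textit{noncrossing} if no two of its edges cross.

For $X\subseteq E$ and a person $a$, let $X_a$ be the set of edges of $X$ incident to $a$. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. A \textit{bundle} of $a$ is a subset of $E_a$. Each person $a$ has a strict linear order $\succ_a$ on his or her bundles. For a bundle $X$, let $C_a(X)$ be the best subset of $X$ in this order. We often use the fact that
\begin{equation}\label{eq:irc}
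C_a(X)\subseteq Y\subseteq X \quad\Longrightarrow\quad C_a(Y)=C_a(X).
\end{equation}
A \textit{preference query} either evaluates $C_a(X)$ or compares two bundles of $a$.

\begin{definition}
A person $a$ is \textit{substitutable} if $e\in C_a(X)$ and $e\in Y\subseteq X$ imply $e\in C_a(Y)$.
\end{definition}

A person has \textit{unit demand} if every bundle with at least two edges is worse than $\emptyset$. Such a person is substitutable. So is a person who always chooses the best acceptable candidates on a fixed list, up to a capacity.

\begin{definition}
A \textit{noncrossing blocking set} for a matching $M$ is a nonempty set $Z\subseteq E\setminus M$ such that $M\cup Z$ is noncrossing and every person $a$ with $Z_a\neq\emptyset$ has a bundle $Y$ with
\[
Z_a\subseteq Y\subseteq M_a\cup Z_a \qquad\text{and}\qquad Y\succ_a M_a .
\]
In this case we say that $Z$ \textit{blocks} $M$.
\end{definition}

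\begin{definition}
A matching $M$ is \textit{individually rational} if $C_a(M_a)=M_a$ for every person $a$. It is a \textit{weakly stable noncrossing matching} (WSNM) if it is noncrossing, is individually rational, and has no noncrossing blocking set.
\end{definition}

Apart from the geometric requirement, this is a permissive notion of blocking, modeled on strong group stability \cite{hkominers}. The deviators may keep or drop old edges, need not agree on which ones to keep, and need not choose optimal bundles. When everybody has unit demand, each edge of a blocking set blocks by itself, and we recover the definition in \cite{ri}.

The \textit{top} and \textit{bottom} edges of a person $a$ are the edges of $E_a$ whose other endpoints have the least and the greatest index, respectively.

\begin{definition}
Let $\Gamma$ be a set of people. An edge is \textit{critical} for $\Gamma$ if both of its endpoints are in $\Gamma$ and it is neither the top nor the bottom edge of either endpoint.
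\end{definition}

\section{Our Algorithm}
Throughout this section, we are given a set $\Gamma$ with no critical edge, and every person outside $\Gamma$ is substitutable.

\subsection{Outline}
Picture the edges as cells of a table whose rows are the men and whose columns are the women. Apart from the corner $(m_1,w_1)$, every edge in the first row crosses every edge in the first column. We therefore compute two candidates. The horizontal candidate $H$ ignores the rest of the first column, and the vertical candidate $V$ ignores the rest of the first row. If $H$ uses the rest of the first row, then it crosses all the edges it ignored, so it is a WSNM. The same holds for $V$ and the first column. We will arrange that $H=V$ in the remaining case, and this common matching is again a WSNM.

The difficulty is to guarantee this equality. It requires that a rejected offer has no effect on the solution of a subproblem. This in turn depends on which candidate we choose when both are valid.

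\subsection{Implementation}\label{sec:impl}
\paragraph{Subproblems.}
For a \textit{position} $(i,j)$ with $1\le i,j\le n+1$, let
\[
Q_{ij}=\{(m_k,w_l)\in E : k\ge i,\ l\ge j\}.
\]
If $i\le n$, a \textit{context of $m_i$} at $(i,j)$ is a set of edges joining $m_i$ to women $w_l$ with $l<j$. If $j\le n$, a \textit{context of $w_j$} at $(i,j)$ is a set of edges joining $w_j$ to men $m_k$ with $k<i$. The empty set is a context at every position. A context represents offers that its owner has already received.

For a context $U$, the \textit{subproblem} $(i,j,U)$ has edge set $U\cup Q_{ij}$. The men $m_k$ with $k<i$ and the women $w_l$ with $l<j$ are \textit{passive}, meaning that the definitions of individual rationality and of blocking impose no condition on them. Note that an edge of $U$ crosses no edge of the subproblem.

We define a matching $F(i,j,U)$ for each subproblem, and the algorithm outputs $F(1,1,\emptyset)$. If $i=n+1$ or $j=n+1$, let $F(i,j,\emptyset)=\emptyset$, and let $F(i,j,U)=C_a(U)$ for a context $U$ of $a$.

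\paragraph{Candidates.}
Let $i,j\le n$, and write $m=m_i$, $w=w_j$ and $c=(m,w)$. If $c\notin E$, then $X+c$ is understood to be $X$, and $c$ belongs to no edge set. Let
\[
R=\{(m,w_l)\in E: l>j\},\qquad K=\{(m_k,w)\in E : k>i\}.
\]
Every edge of $R$ crosses every edge of $K$. For a context $U$, at least one of $U_m$ and $U_w$ is empty. We say that $a\in\{m,w\}$ \textit{offers} $c$ if $c\in C_a(U_a+c)$. Define
\begin{align*}
N&=\begin{cases}F(i,j+1,U_m+c)&\text{if $w$ offers $c$,}\\ F(i,j+1,U_m)&\text{otherwise,}\end{cases}
& H&=N\cup C_w(U_w\cup N_w),\\[4pt]
N'&=\begin{cases}F(i+1,j,U_w+c)&\text{if $m$ offers $c$,}\\ F(i+1,j,U_w)&\text{otherwise,}\end{cases}
& V&=N'\cup C_m(U_m\cup N'_m).
\end{align*}
Since $c\in N$ only if $w$ offers $c$, we have $H_w=C_w(U_w+c)$ if $c\in N$, and $H_w=C_w(U_w)$ otherwise. The symmetric statement holds for $V_m$. We also use the abbreviations
\[
V^0=F(i+1,j,\emptyset),\qquad V^1=F(i+1,j,\emptyset+c),\qquad H^1=F(i,j+1,\emptyset+c).
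\]

Call $H$ \textit{protected} if it meets $R$, and call $V$ \textit{protected} if it meets $K$. If exactly one candidate is protected, it is $F(i,j,U)$. If neither is, let $F(i,j,U)=H$; Lemma~\ref{lem:equal} shows that $H=V$ in this case. If both are protected, we have a \textit{tie}.

\paragraph{Ties.}
Each position with $i,j\le n$ has one of three types. At positions of types A and B, we fix one of $m$ and $w$ as the \textit{guard}, independently of the context. We state the rules for the guard $w$. For the guard $m$, exchange the roles of the two sides, and hence those of $H$ and $V$.

\begin{description}
\item[Type A:] $c\notin E$, or some endpoint of $c$ is outside $\Gamma$. The guard is arbitrary if $c\notin E$, and is an endpoint outside $\Gamma$ otherwise. In a tie, take $H$ if $c\in C_w(V_w+c)$, and take $V$ otherwise.
\item[Type B:] $c\in E$, both endpoints are in $\Gamma$, and $c$ is the top edge of one of them, who is the guard. In a tie, take $H$ if $c\in V^1$ and $H_m\succ_m V_m$, and take $V$ otherwise.
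\item[Type C:] all other positions. As $c$ is not critical, it is the bottom edge of $m$ or of $w$. Hence $R$ or $K$ is empty, and no tie occurs.
\end{description}

If all women are substitutable, we can let $\Gamma$ be the set of men and treat every position as type A with the woman as guard. Types B and C are needed only for the exact characterization.

\begin{example}\label{ex}
The following instance is from \cite{ckk}; see also \cite{huang}. We write $ij$ for $(m_i,w_j)$ and list only the bundles that are better than $\emptyset$.
\[
\begin{array}{ll}
m_1:\ \{11,12\} & \qquad w_1:\ \{11\}\succ\{21\}\\
m_2:\ \{21\}\succ\{22\} & \qquad w_2:\ \{22\}\succ\{12\}
\end{array}
\]
If crossings are ignored, there is no stable matching. The individually rational matchings are $\emptyset$, $\{22\}$, $\{21\}$ and $\{11,12\}$, and they are blocked by $\{22\}$, $\{21\}$, $\{11,12\}$ and $\{22\}$, respectively. Our algorithm computes the following values, where a star marks a protected candidate. It outputs the WSNM $\{21\}$.
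\[
\begin{array}{|l|l|l|l|}
\hline
\text{Subproblem} & H & V & F\\ \hline
(2,2,\emptyset) & \{22\} & \{22\} & \{22\}\\
(2,2,\{21\}) & \{21\} & \{21\} & \{21\}\\
(2,2,\{12\}) & \{22\} & \{22\} & \{22\}\\
(2,1,\emptyset) & \{21\} & \{21\} & \{21\}\\
(2,1,\{11\}) & \{11,22\}^* & \{11\} & \{11,22\}\\
(1,2,\emptyset) & \emptyset & \{22\}^* & \{22\}\\
(1,2,\{11\}) & \{11,12\} & \{22\}^* & \{22\}\\
(1,1,\emptyset) & \{22\} & \{21\}^* & \{21\}\\ \hline
\end{array}
\]
\end{example}

\subsection{Observations}
Following Blair \cite{blair}, we say that a bundle $T$ of $a$ \textit{dominates} a bundle $S$ if $C_a(S\cup T)=T$. This implies $T\succeq_a S$. The first lemma is standard.

\begin{lemma}\label{lem:sub}
Let $a$ be substitutable.
\begin{enumerate}[label=(\roman*)]
\item $C_a(X\cup Y)=C_a(C_a(X)\cup Y)$ for all bundles $X$ and $Y$.
\item If $T$ dominates $S$ and $e\in C_a(T+e)$, then $e\in C_a(S+e)$.
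\end{enumerate}
\end{lemma}

\begin{proof}
Substitutability gives $C_a(X\cup Y)\subseteq C_a(X)\cup Y$, so (i) follows from \eqref{eq:irc}. In (ii), part (i) gives $C_a((S\cup T)+e)=C_a(T+e)$. This set contains $e$, so $e\in C_a(S+e)$ by substitutability.
\end{proof}

\begin{lemma}\label{lem:context}
If $X$ is a WSNM of a subproblem $(i,j,U)$ and $U$ is a context of $a$, then $X_a$ dominates every subset of $U$. In particular, $X_a=C_a(U)$ if $X_a\subseteq U$.
\end{lemma}

\begin{proof}
Let $Y=C_a(X_a\cup U)$, and suppose that $Y\ne X_a$. Then $Y\succ_a X_a$, and $Y\setminus X_a$ is nonempty by individual rationality. Its edges lie in $U$, so they cross nothing and their other endpoints are passive. Thus $Y\setminus X_a$ blocks $X$, a contradiction. Hence $X_a$ dominates $U$, and by \eqref{eq:irc} it dominates all subsets of $U$.
\end{proof}

\subsection{Proof of Correctness}
Let $f$ map the contexts of a person $a$ at a fixed position to bundles of $a$. We call $f$ \textit{regular} if it has the following two properties.
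\begin{enumerate}[label=(R\arabic*)]
\item If $u\in U\setminus f(U)$, then $f(U-u)=f(U)$.
\item If $U\subseteq U'$, then $f(U')\succeq_a f(U)$. If moreover $a\notin\Gamma$, then $f(U')$ dominates $f(U)$.
\end{enumerate}
By \eqref{eq:irc}, the map $U\mapsto C_a(U\cup A)$ is regular for every fixed bundle $A$.

We prove the following three statements for every position, by downward induction on $i+j$.
\begin{enumerate}[label=(I\arabic*)]
\item $F(i,j,U)$ is a WSNM of the subproblem $(i,j,U)$.
\item Let $U$ be a context of $m_i$, and let $X=F(i,j,U)$. If $m_i$ has no edge in $X\cap Q_{ij}$, then $X\setminus X_{m_i}=F(i+1,j,\emptyset)$. Otherwise, let $e=(m_i,w_l)$ be his edge in $X$ with the greatest $l$. Then $X\setminus X_{m_i}=F(i+1,l,\{e\})-e$. The symmetric statement holds for contexts of $w_j$.
\item For $a\in\{m_i,w_j\}$, the \textit{bundle function} $U\mapsto F(i,j,U)_a$ on the contexts of $a$ is regular.
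\end{enumerate}
By (I2), the matching $F(i,j,U)$ is determined by the position and the bundle of the owner of $U$. Together with (R1), this shows that rejected offers have no effect:
\begin{equation}\label{eq:reject}
u\in U\setminus F(i,j,U)\quad\Longrightarrow\quad F(i,j,U-u)=F(i,j,U).
\end{equation}

All three statements are immediate if $i=n+1$ or $j=n+1$. For the rest of this subsection and the next, fix $i,j\le n$, use the notation of Section~\ref{sec:impl}, and assume the statements at $(i+1,j)$ and $(i,j+1)$.

\begin{lemma}\label{lem:cand}
$H$ is a WSNM of the subproblem $(i,j,U)$ with $K$ deleted, and $V$ is a WSNM of that subproblem with $R$ deleted.
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $H$. It is noncrossing because $N$ is noncrossing and the edges of $U$ cross nothing. The bundle $H_w$ is a value of $C_w$, and every other nonpassive person has the same bundle in $H$ as in $N$. So $H$ is individually rational.

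Suppose that $Z$ blocks $H$ and avoids $K$. After $K$ is deleted, the edges of $w$ are $U_w+c$.

\textbf{Case 1:} $c\in N$, or $w$ does not offer $c$. Then $H_w=C_w(U_w+c)$ is her best possible bundle. Hence $Z_w=\emptyset$, and $Z$ blocks $N$ in the subproblem defining $N$.

\textbf{Case 2:} $w$ offers $c$ and $c\notin N$. Then $H_w=C_w(U_w)$, so $Z\not\subseteq U_w$. The nonempty set $Z\setminus U_w$ blocks $N$ in the subproblem $(i,j+1,U_m+c)$, where $w$ is passive.

Both cases contradict (I1) at $(i,j+1)$.
\end{proof}

\begin{lemma}\label{lem:equal}
If neither candidate is protected, then $H=V$.
\end{lemma}

\begin{proof}
As $N$ avoids $R$, statement (I2) gives $N\setminus N_m=F(i+1,j+1,\emptyset)$. By Lemma~\ref{lem:context}, $N_m$ equals $C_m(U_m+c)$ if $w$ offers $c$, and $C_m(U_m)$ otherwise. Thus $c\in N$ exactly when both $m$ and $w$ offer $c$. Using \eqref{eq:irc}, we obtain
\[
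H=F(i+1,j+1,\emptyset)\cup
\begin{cases}
C_m(U_m+c)\cup C_w(U_w+c)&\text{if both offer $c$,}\\
C_m(U_m)\cup C_w(U_w)&\text{otherwise.}
\end{cases}
\]
The symmetric argument gives the same expression for $V$.
\end{proof}

Consequently, $F(i,j,U)=V$ whenever $H$ is not protected, and $F(i,j,U)=H$ whenever $V$ is not protected.

\begin{lemma}\label{lem:I12}
Statements (I1) and (I2) hold at $(i,j)$.
\end{lemma}

\begin{proof}
Let $X=F(i,j,U)$. It is noncrossing and individually rational by Lemma~\ref{lem:cand}. Suppose that $Z$ blocks $X$. The noncrossing set $X\cup Z$ avoids $R$ or avoids $K$. If it avoids $K$, then $X$ is not a protected $V$, so $X=H$, and $Z$ contradicts Lemma~\ref{lem:cand}. The other case is symmetric. This proves (I1).

For (I2), assume by symmetry that $U$ is a context of $m$, so that $H=N$. If $X$ meets $R$, then $X=N$, and the claim follows from (I2) at $(i,j+1)$. Otherwise $X=V$, and $X\setminus X_m=N'-c$. If $c\in X$, then $N'=V^1$, as required. If $c\notin X$, then $c\notin N'$, so $N'=V^0$ by \eqref{eq:reject} at $(i+1,j)$.
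\end{proof}

\subsection{Proof of Regularity}
It remains to prove (I3) at $(i,j)$. This is the only step that uses substitutability or the rules for ties. Given $a\in\{m,w\}$ and a context $U$ of $a$, let $h(U)$, $v(U)$ and $f(U)$ be the bundles of $a$ in $H$, $V$ and $F(i,j,U)$, respectively.

\begin{lemma}\label{lem:hv}
For either choice of $a$, the functions $h$ and $v$ are regular, and both $h(U)$ and $v(U)$ dominate $U$.
\end{lemma}

\begin{proof}
For $a=m$, the definitions and \eqref{eq:irc} give
\[
h(U)=\begin{cases}F(i,j+1,U+c)_m&\text{if } c\in C_w(\emptyset+c),\\ F(i,j+1,U)_m&\text{otherwise,}\end{cases}
\quad
v(U)=\begin{cases}C_m(U+c)&\text{if } c\in V^1,\\ C_m(U)&\text{otherwise.}\end{cases}
\]
For $a=w$, they give
\[
v(U)=\begin{cases}F(i+1,j,U+c)_w&\text{if } c\in C_m(\emptyset+c),\\ F(i+1,j,U)_w&\text{otherwise,}\end{cases}
\quad
h(U)=\begin{cases}C_w(U+c)&\text{if } c\in H^1,\\ C_w(U)&\text{otherwise.}\end{cases}
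\]
None of the case distinctions depends on $U$. The claims now follow from the induction hypothesis, Lemma~\ref{lem:context} and \eqref{eq:irc}.
\end{proof}

At a position of type C, one of the candidates is never protected. So $f=h$ on all contexts or $f=v$ on all contexts, and (I3) follows. For types A and B, assume by symmetry that the guard is $w$.

\begin{lemma}\label{lem:other}
The bundle function of $m$ is regular. At a position of type A, it equals $h$ on all contexts or equals $v$ on all contexts.
\end{lemma}

\begin{proof}
For every context $U$ of $m$, the matching $N'$ is $V^0$ or $V^1$, and $V_w=N'_w$.

\textbf{Case 1:} $c\notin V^1$. This includes the case $c\notin E$.

By \eqref{eq:reject}, $N'=V^0=V^1$ for every $U$. Lemma~\ref{lem:context} gives $C_w(V^1_w+c)=V^1_w$, which does not contain $c$. So the rules of both types resolve every tie in favor of $V$. If $V^0$ meets $K$, then $V$ is always protected and $f=v$. Otherwise $V$ is never protected and $f=h$.

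\textbf{Case 2:} $c\in V^1$, and the type is A.

Here $w\notin\Gamma$. Since $c\in V^1_w=C_w(V^1_w)$, substitutability shows that $w$ offers $c$. By (R2) at $(i+1,j)$, the bundle $V^1_w$ dominates $V^0_w$, so Lemma~\ref{lem:sub}(ii) gives $c\in C_w(V^0_w+c)$. Thus $c\in C_w(V_w+c)$ for every $U$, and $f(U)=h(U)$ whenever $H$ is protected. If $H$ is not protected, Lemma~\ref{lem:context} gives $h(U)=C_m(U+c)=v(U)$. Hence $f=h$.

\textbf{Case 3:} $c\in V^1$, and the type is B.

Here $v(U)=C_m(U+c)$. We claim that $f(U)$ is always the better of $h(U)$ and $v(U)$. This is clear when both candidates are protected or neither is. If only $V$ is protected, then $h(U)\subseteq U+c$, so $v(U)\succeq_m h(U)$. Suppose that only $H$ is protected. If $m$ does not offer $c$, then $v(U)=C_m(U)$, and $h(U)\succeq_m v(U)$ by Lemma~\ref{lem:hv}. If $m$ offers $c$, then $N'=V^1$ avoids $K$, so $V^1_w=\{c\}$. By individual rationality $w$ offers $c$, and Lemma~\ref{lem:context} gives $h(U)\succeq_m C_m(U+c)=v(U)$. This proves the claim.

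As $m\in\Gamma$, property (R2) only requires monotonicity with respect to $\succeq_m$, and $f$ inherits it from $h$ and $v$. For (R1), let $u\in U\setminus f(U)$, and choose $g\in\{h,v\}$ with $f(U)=g(U)$. Then
\[
f(U)\succeq_m f(U-u)\succeq_m g(U-u)=g(U)=f(U),
\]
so $f(U-u)=f(U)$.
\end{proof}

\begin{lemma}\label{lem:guard}
The bundle function of the guard $w$ is regular.
\end{lemma}

\begin{proof}
At a position of type B, the only context of $w$ is empty, and there is nothing to prove. So let the type be A. Call a context $U$ of $w$ \textit{open} if $H^1$ meets $R$ and $c\in C_w(v(U)+c)$. We first show that
\begin{equation}\label{eq:open}
f(U)=\begin{cases}h(U)&\text{if $U$ is open,}\\ v(U)&\text{otherwise.}\end{cases}
\end{equation}

\textbf{Case 1:} $c\in C_w(v(U)+c)$.

Then $c\in E$, so $w\notin\Gamma$. Since $v(U)$ dominates $U$, Lemma~\ref{lem:sub}(ii) shows that $w$ offers $c$, and therefore $N=H^1$. If $H^1$ meets $R$, then $H$ is protected, and it is chosen whether or not there is a tie. Otherwise $H$ is not protected, and $F(i,j,U)=V$.

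\textbf{Case 2:} $c\notin C_w(v(U)+c)$.

If $V$ is protected, it is chosen whether or not there is a tie. Suppose that it is not protected. We have $c\notin v(U)$ by individual rationality, so $v(U)\subseteq U$, and hence $v(U)=C_w(U)$. If $c\in E$, then Lemma~\ref{lem:sub}(i) gives $C_w(U+c)=C_w(v(U)+c)$, so $w$ does not offer $c$. She does not offer it if $c\notin E$ either. Thus $h(U)=C_w(U)=v(U)$. This proves \eqref{eq:open}.

If $c\notin E$, no context is open, and $f=v$ is regular. So assume $c\in E$, and hence $w\notin\Gamma$. By (R2) for $v$ and Lemma~\ref{lem:sub}(ii), every subset of an open context is open.

To prove (R1), let $u\in U\setminus f(U)$. If $U$ is open, then so is $U-u$, and we apply (R1) for $h$. If $U$ is not open, then $v(U-u)=v(U)$ by (R1) for $v$. Whether a context is open depends only on its image under $v$, so $U-u$ is not open either. Hence $f(U-u)=f(U)$.

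To prove (R2), let $U\subseteq U'$. If both are open or neither is, we apply (R2) for $h$ or for $v$. Otherwise $U$ is open and $U'$ is not, so $c\notin C_w(v(U')+c)$. Since $v(U')$ dominates $U'$, Lemma~\ref{lem:sub}(i) and \eqref{eq:irc} give
\[
C_w\bigl((v(U')\cup U')+c\bigr)=C_w(v(U')+c)=v(U').
\]
Thus $f(U')=v(U')$ dominates every subset of $U'+c$, and $f(U)=h(U)$ is such a subset.
\end{proof}

This completes the induction. Nobody is passive in the subproblem $(1,1,\emptyset)$, so $F(1,1,\emptyset)$ is a WSNM of the given instance.

\subsection{Runtime Analysis}
There are exponentially many contexts, but we need only a few of them. For each position $(i,j)$, in decreasing order of $i+j$, we store $F(i,j,U)$ for $U=\emptyset$, $U=\{(m_i,w_{j-1})\}$ and $U=\{(m_{i-1},w_j)\}$, omitting pairs that are not edges.

Consider the evaluation of $F(i,j,U)$ for any context $U$ of $m_i$. The matching $N'$ is stored, and so are $V^1$ and $H^1$. Only $N$ needs a recursive call, and that call again has a context of $m_i$. The recursion therefore follows a single row and has at most $n+1$ steps. For a context of $w_j$, it follows a single column. Each step uses $O(1)$ queries. It also takes $O(n)$ additional time, since a noncrossing matching has fewer than $2n$ edges. There are $O(n^2)$ stored values, so we obtain the following theorem.

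\begin{theorem}\label{thm:main}
Suppose that $\Gamma$ has no critical edge and that every person outside $\Gamma$ is substitutable. Then a WSNM exists. Given $\Gamma$, one can be found with $O(n^3)$ preference queries and $O(n^4)$ additional time.
\end{theorem}

\begin{corollary}\label{cor:side}
If everybody on one side is substitutable, then a WSNM exists for arbitrary preferences on the other side. If everybody on one side has unit demand, then $O(n^2)$ preference queries suffice to find one.
\end{corollary}

\begin{proof}
By symmetry, let the women be the restricted side. The set $\Gamma$ of all men has no critical edge, which proves the first claim.

Now let the women have unit demand, and make the woman the guard at every position. We claim that every bundle function equals $h$ on all contexts or equals $v$ on all contexts. For the man, this is Lemma~\ref{lem:other}. For the woman, if $\emptyset$ is not open, then no context is open and $f=v$. Suppose that $\emptyset$ is open. By induction on the position and the formulas in Lemma~\ref{lem:hv}, we may assume that $v(U)=C_w(U\cup A)$ for a fixed bundle $A$. Then $C_w(A+c)=\{c\}$. If $U$ is not open, her best edge in $(U\cup A)+c$ therefore lies in $U$, and $h(U)=v(U)$. So $f=h$ by \eqref{eq:open}.

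It follows that every bundle function has the form $U\mapsto C_a(U\cup A)$. We store the sets $A$. The two sets at $(i,j)$ are obtained from those at $(i+1,j)$ and $(i,j+1)$ with $O(1)$ queries. Finally, repeated use of (I2) recovers $F(1,1,\emptyset)$ with $O(n)$ more queries.
\end{proof}

\begin{remark}
In the many-to-one case, a college may forbid any collection of nonempty sets of students by ranking them below $\emptyset$. Corollary~\ref{cor:side} thus covers lower quotas (where a college may stay closed), budgets and diversity requirements of individual colleges, in any combination.
\end{remark}

\section{Complementarities on Both Sides}
In this section we list only the bundles that a person prefers to $\emptyset$. All other nonempty bundles are worse than $\emptyset$.

\subsection{Proof of Necessity}
\begin{lemma}\label{lem:no}
If $\Gamma$ has a critical edge, then there are preferences, with unit demand for everybody except its two endpoints, under which every individually rational noncrossing matching is blocked by a single edge.
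\end{lemma}

\begin{proof}
Let $c=(m,w)$ be critical. Choose edges $\ell$ and $r$ that join $m$ to a woman above $w$ and a woman below $w$, respectively. Choose edges $u$ and $d$ that join $w$ to a man above $m$ and a man below $m$, respectively. Among these five edges, the crossing pairs are exactly $\{\ell,u\}$ and $\{r,d\}$. Let
\[
m:\ \{\ell,c\}\succ\{\ell,r\}\succ\{r\}\succ\{c\},\qquad
w:\ \{u,c\}\succ\{u,d\}\succ\{d\}\succ\{c\}.
\]
For each $e\in\{\ell,r,u,d\}$, the other endpoint of $e$ lists only $\{e\}$. Everybody else lists nothing. The table shows all individually rational noncrossing matchings, with a blocking edge under each.
\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
\emptyset & \{c\} & \{r\} & \{\ell,r\} & \{\ell,c\} & \{d\} & \{u,d\} & \{u,c\}\\ \hline
c & r & \ell & c & d & u & c & r\\ \hline
\end{array}
\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:no} give the characterization.

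\begin{theorem}\label{thm:iff}
For an edge set $E$ and a set $\Gamma$ of people, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item A WSNM exists for all preferences under which everybody outside $\Gamma$ is substitutable.
\item No edge of $E$ is critical for $\Gamma$.
\end{enumerate}
The equivalence remains true if only single edges are allowed to block.
\end{theorem}

When all pairs are permitted, condition (ii) says that $\Gamma$ contains none of $m_2,\dots,m_{n-1}$ or none of $w_2,\dots,w_{n-1}$.

\subsection{Proof of Hardness}
We reduce from satisfiability. Take a formula with variables $z_1,\dots,z_s$ and clauses $D_1,\dots,D_k$. Each literal $\lambda$ is a man and has a private woman $p(\lambda)$. For $0\le t\le s$, there is a block $Y_t$ of women $y_{t,1},\dots,y_{t,k}$. With five further people, the two lines read, from top to bottom,
\begin{align*}
&z_1,\ \bar z_1,\ \dots,\ z_s,\ \bar z_s,\ m',\ m,\ m'';\\
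&Y_0,\ p(\bar z_1),\ p(z_1),\ Y_1,\ \dots,\ p(\bar z_s),\ p(z_s),\ Y_s,\ w,\ w'.
\end{align*}
Call $(\lambda,p(\lambda))$ the \textit{private edge} of $\lambda$. The two private edges of a variable cross. We write bundles as sets of partners, and $E$ consists of all pairs mentioned below. Unspecified orders are arbitrary.
\begin{itemize}
\item A literal $\lambda$ of $z_t$ lists $\{y_{t-1,q},y_{t,q}\}$ for every $q$ with $\lambda\notin D_q$, followed by $\{p(\lambda)\}$. The woman $p(\lambda)$ lists $\{\lambda\}$.
\item The woman $y_{0,q}$ lists $\{z_1\}$ and $\{\bar z_1\}$. For $0<t<s$, the woman $y_{t,q}$ lists all pairs of a literal of $z_t$ and a literal of $z_{t+1}$. The woman $y_{s,q}$ lists $\{z_s,m\}$ and $\{\bar z_s,m\}$.
\item The man $m$ lists $\{y_{s,q},w\}$ for every $q$, followed by $\{w'\}$ and then $\{w\}$. The woman $w$ lists $\{m',m\}\succ\{m''\}\succ\{m\}$.
\item The men $m'$ and $m''$ list $\{w\}$, and the woman $w'$ lists $\{m\}$.
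\end{itemize}

\begin{lemma}\label{lem:sat}
This instance has a WSNM if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $M$ be a WSNM. We first show that $w$ is single. If she has $\{m''\}$, then $m$ is single, since $(m,w')$ crosses $(m'',w)$. In that case $\{(m',w),(m,w)\}$ blocks. If she has $\{m\}$, then $(m,w')\notin M$, and $(m'',w)$ blocks. If she has $\{m',m\}$, then $m$ has $\{w\}$, since his edges to $Y_s$ cross $(m',w)$. In that case $(m,w')$ blocks.

So $w$ is single. Then $m$ has $\{w'\}$, as otherwise he is single and $(m,w')$ blocks. Individual rationality now shows, successively for $t=s,s-1,\dots,0$, that all women of $Y_t$ are single. Hence $M$ consists of $(m,w')$ and private edges. It has exactly one private edge for each variable, since the two cross and either would block if both were absent. Let $\lambda_t$ be the literal of $z_t$ whose private edge is in $M$. If a clause $D_q$ contained none of $\lambda_1,\dots,\lambda_s$, then the edges of the path
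\[
y_{0,q},\ \lambda_1,\ y_{1,q},\ \lambda_2,\ \dots,\ \lambda_s,\ y_{s,q},\ m,\ w
\]
would form a noncrossing blocking set. Thus setting $\lambda_1,\dots,\lambda_s$ true satisfies the formula.

Conversely, take a satisfying assignment. Let $M$ consist of $(m,w')$ and the private edges of the true literals. It is noncrossing and individually rational. Suppose that $Z$ blocks $M$. Because of crossings, $Z$ contains neither $(m'',w)$ nor a private edge. If $(m',w)\in Z$, then $(m,w)\in Z$. If $(m,w)\in Z$, then $Z$ contains an edge from $m$ to $Y_s$. So in every case, $Z$ has an edge at some woman $y_{t,q}$.

The edges of $Z$ at such a woman form a listed bundle, because she is single in $M$. A literal joined to her in $Z$ must have both edges of his listed bundle with index $q$ in $Z$. Propagating in both directions, we find for every $t\in\{1,\dots,s\}$ a literal $\lambda_t\notin D_q$ of $z_t$ that is joined in $Z$ to both $y_{t-1,q}$ and $y_{t,q}$. Since $D_q$ is satisfied, some $\lambda_t$ is false. If $\lambda_t=z_t$, his edge to $y_{t,q}$ crosses the private edge of $\bar z_t$. If $\lambda_t=\bar z_t$, his edge to $y_{t-1,q}$ crosses the private edge of $z_t$. Either way $M\cup Z$ has a crossing, a contradiction.
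\end{proof}

The construction has polynomial size, so we have the following theorem.

\begin{theorem}\label{thm:hard}
With unrestricted preferences on both sides, it is NP-hard to decide whether a WSNM exists. This holds even if the bundles preferred to $\emptyset$ are listed explicitly and have at most two edges each.
\end{theorem}

\section{Discussion}
We have shown that substitutability on one side guarantees a WSNM on two lines, and we have determined exactly which sets of people can be left unrestricted. Two features of the model are needed even when everybody has unit demand. In the following examples we write edges as in Example~\ref{ex}.

First, a blocking set may not cross an existing edge, even one that the deviators intend to drop. Consider the lists $m_1:(w_2,w_1)$, $m_2:(w_1,w_3,w_2)$, $m_3:(w_2)$, $w_1:(m_1,m_2)$, $w_2:(m_2,m_3,m_1)$ and $w_3:(m_2)$. There are five maximal noncrossing one-to-one matchings. Four of them, $\{11,22\}$, $\{11,23\}$, $\{11,32\}$ and $\{21,32\}$, are blocked by $23$, $12$, $22$ and $11$, respectively. The fifth, $\{12,23\}$, would be blocked by $\{21,32\}$ if dropped edges could be crossed.

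Second, each pair has only one possible contract. Suppose that $m_1$ and $w_1$ have two contracts $e$ and $e'$, that $m_1$ ranks $e\succ 12\succ e'$, that $w_1$ ranks $e'\succ 21\succ e$, and that $m_2$ and $w_2$ accept their only edges. An individually rational noncrossing matching then has at most one edge. The empty matching is blocked, and each of $e,21,e',12$ is blocked by the next in cyclic order.

Several questions remain. Theorem~\ref{thm:iff} characterizes which people may be unrestricted, but it does not say that substitutability is the weakest possible condition on the others. A natural candidate for an alternative is the class of purely complementary preferences of \cite{ry}. It would also be interesting to know whether $O(n^2)$ queries suffice in Theorem~\ref{thm:main}, and whether the optimization result of \cite{hmo} extends to all instances covered by that theorem.

\begin{thebibliography}{99}
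\bibitem{ah} E.~M. Azevedo and J.~W. Hatfield. Existence of equilibrium in large matching markets with complementarities. Working paper, 2018.
\bibitem{bh} K. Bando and T. Hirai. Stability and venture structures in multilateral matching. \textit{Journal of Economic Theory}, 196:105292, 2021.
\bibitem{biro} P. Bir\'o, T. Fleiner, R.~W. Irving and D.~F. Manlove. The college admissions problem with lower and common quotas. \textit{Theoretical Computer Science}, 411:3136--3153, 2010.
\bibitem{blair} C. Blair. The lattice structure of the set of stable matchings with multiple partners. \textit{Mathematics of Operations Research}, 13:619--628, 1988.
\bibitem{ckk} Y.-K. Che, J. Kim and F. Kojima. Stable matching in large economies. \textit{Econometrica}, 87:65--110, 2019.
\bibitem{demange} G. Demange. On group stability in hierarchies and networks. \textit{Journal of Political Economy}, 112:754--778, 2004.
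\bibitem{gs} D. Gale and L.~S. Shapley. College admissions and the stability of marriage. \textit{American Mathematical Monthly}, 69:9--15, 1962.
\bibitem{hmo} K. Hamada, S. Miyazaki and K. Okamoto. Strongly stable and maximum weakly stable noncrossing matchings. \textit{Algorithmica}, 83, 2021. arXiv:2001.08468.
\bibitem{hkojima} J.~W. Hatfield and F. Kojima. Matching with contracts: Comment. \textit{American Economic Review}, 98:1189--1194, 2008.
\bibitem{hkominers} J.~W. Hatfield and S.~D. Kominers. Contract design and stability in many-to-many matching. \textit{Games and Economic Behavior}, 101:78--97, 2017.
\bibitem{huang} C. Huang. Firm-worker hypergraphs. arXiv:2211.06887.
\bibitem{iwase} T. Iwase, B. Rastegari, S. Stein and E.~H. Gerding. Computing stable matchings under complementarities and preference misalignment. arXiv:2610.06337, 2026.
\bibitem{kc} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \textit{Econometrica}, 50:1483--1504, 1982.
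\bibitem{nv} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \textit{American Economic Review}, 108:3154--3169, 2018.
\bibitem{ry} M. Rostek and N. Yoder. Matching with complementary contracts. \textit{Econometrica}, 88:1793--1827, 2020.
\bibitem{roth} A.~E. Roth. Stability and polarization of interests in job matching. \textit{Econometrica}, 52:47--57, 1984.
\bibitem{ri} S. Ruangwises and T. Itoh. Stable noncrossing matchings. In \textit{Proceedings of the 30th International Workshop on Combinatorial Algorithms (IWOCA)}, 2019. arXiv:1903.02185.
\bibitem{sotomayor} M. Sotomayor. Three remarks on the many-to-many stable matching problem. \textit{Mathematical Social Sciences}, 38:55--70, 1999.
\end{thebibliography}

\end{document}
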